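# The Logics of Truth-Conducive Theory Change

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

A norm of theory change is *nonrestrictive* if an inquirer can always obey it and still find the truth as well as anyone could. Norms have so far been put to this test one at a time. This work gives the verdict for all of them at once, within the language in which postulates of belief revision are ordinarily written.

The verdict depends on what finding the truth well is taken to mean. We examine three standards. Each turns out to determine one of the three classical logics of belief change.

### 1.1 Belief Revision and Reliability

Kelly, Schulte and Hendricks (1997) and Martin and Osherson (1997) showed that belief revision in the style of Alchourrón, Gärdenfors and Makinson (1985), henceforth AGM, can drive reliable inquiry. Baltag, Gierasimczuk and Smets (2016) proved that every solvable problem is solved by conditioning some plausibility order. Baccini et al. (2025) study the limits of one particular revision policy, and Kötzing and Palenta (2014) compare nine constraints on computable learners.

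Genin (2015), our point of departure, grades truth-conduciveness by the directness of convergence (see also Genin and Kelly, 2019). He proves that a weak consequence of the rationality postulates is equivalent, for convergent methods, to the avoidance of cycles of opinion. He also argues by example that one AGM postulate, rational monotony, is too strong for inductive inquiry.

These results do not say whether reliability favors AGM over any other list of postulates. It might tolerate stronger lists, or rival ones. Nor do they say which postulates survive when convergence has to be direct.

### 1.2 Three Standards and Three Logics

We prove three completeness theorems.

| Standard | A postulate is nonrestrictive iff it belongs to | Result |
|---|---|---|
| Convergence in the limit | Stalnaker's logic (linear orders) | Proposition 1 |
| Convergence with the fewest retractions | AGM (ranked orders) | Proposition 2 |
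| Convergence with only forcible reversals | System P (partial orders) | Proposition 3 |

The third line concerns metrizable problems and takes reasoning by cases for granted. Examples show that neither qualification can be dropped.

The second line is the central one. The AGM postulates were proposed as an account of minimal change, with no regard to truth. They are exactly the postulates compatible with changing one's mind as little as possible on the way to the truth. Any postulate that they do not entail either prevents convergence or costs an extra reversal of opinion, already in the problem of inferring a polynomial's degree.

To our knowledge the "only if" half of each theorem is new, as is the "if" half of the third. The "if" halves of the first two build on the theorem of Baltag, Gierasimczuk and Smets and on the familiar topological analysis of mind changes (Kelly, 1996; Luo and Schulte, 2006).

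### 1.3 Plan

Chapter 2 defines postulates and the three logics. Chapter 3 turns orders into methods and introduces the problems on which postulates are tested. Chapters 4, 5 and 6 treat the three standards. Chapter 7 considers what kind of justification the theorems supply.

## Chapter 2. Problems, Methods, and Postulates

### 2.1 Problems and Methods

We follow Genin (2015). A *problem* is a triple $(W,\mathcal O,\mathcal Q)$. Here $W$ is a nonempty set of worlds, whose subsets are *propositions*. The *information states* form a countable family $\mathcal O$ of nonempty propositions that covers $W$ and is closed under nonempty finite intersections. They are a basis for a topology on $W$. The *question* $\mathcal Q$ is a countable partition of $W$ into *answers*.

We write $\mathcal O(w)$ for the set of information states containing $w$, and $\mathcal Q(w)$ for the answer containing $w$. A *$\mathcal Q$-proposition* is a union of answers.

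**Definition 1 (Methods).** A *method* $\lambda$ assigns to each information state $E$ a proper filter $\lambda(E)$ of propositions with $E\in\lambda(E)$. We write $E\Vdash P$ for $P\in\lambda(E)$, and say that $P$ is *believed* at $E$.

A belief state is thus a consistent, deductively closed theory that includes the evidence. Genin's methods conjecture a single proposition, which corresponds to a principal filter. We admit all theories, as Baltag, Gierasimczuk and Smets (2016) do.

**Definition 2 (Solutions).** A *lock* for $w$ is a state $L\in\mathcal O(w)$ such that $F\Vdash\mathcal Q(w)$ for all $F\in\mathcal O(w)$ with $F\subseteq L$. A method *solves* the problem iff every world has a lock.

### 2.2 Postulates

**Definition 3 (Postulates).** A *term* is built from propositional variables and $\varnothing$ using $\cap$, $\cup$ and $\setminus$. A *postulate* is any truth-functional compound of formulas $s=t$ and $s\Vdash t$, where $s,t$ are terms. An assignment of propositions to the variables is *admissible* iff every term to the left of $\Vdash$ denotes an information state. A method *obeys* a postulate iff the postulate is true under every admissible assignment.

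The following are examples.

- *Or.* If $E\Vdash P$ and $F\Vdash P$, then $E\cup F\Vdash P$.
- *Conditionalization.* If $E\cap F\Vdash P$, then $E\Vdash (E\setminus F)\cup P$.
- *Cautious monotony.* If $E\Vdash F$ and $E\Vdash P$, then $E\cap F\Vdash P$.
- *Rational monotony.* If $E\Vdash P$ and $E\nVdash E\setminus F$, then $E\cap F\Vdash P$.
- *Opinionation.* Either $E\Vdash P$ or $E\Vdash E\setminus P$.

Negation is always relative to some proposition, and the language has no name for $W$. So a postulate cannot make special provision for the state of total ignorance. There is no limit on how many information states it compares.

**Definition 4 (Restrictiveness).** A *standard* specifies which solutions of a problem are acceptable. A set $\Gamma$ of postulates is *nonrestrictive* for the standard iff every problem with an acceptable solution has an acceptable solution that obeys all of $\Gamma$.

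The terminology is adapted from Osherson, Stob and Weinstein (1986).

### 2.3 The Three Logics

A *model* is a finite nonempty set $X$ with a strict partial order $<$. Every nonempty $S\subseteq X$ counts as an information state, and $S\Vdash T$ iff $\min S\subseteq T$. Here $\min S$ is the set of minimal elements of $S$. A model is *ranked* iff there is a level function $\ell:X\to\mathbb N$ with $x<y\iff\ell(x)<\ell(y)$.

**Definition 5.** $\mathbf P$, $\mathbf{AGM}$ and $\mathbf S$ are the sets of postulates obeyed by all models, by all ranked models, and by all linearly ordered models, respectively.

Thus $\mathbf P\subseteq\mathbf{AGM}\subseteq\mathbf S$. The names come from standard representation theorems. Consider a consequence relation on a finite Boolean algebra in which consistent premises have only consistent consequences. It satisfies the rules of System P iff it is induced by a finite partial order of states labelled by atoms (Kraus, Lehmann and Magidor, 1990). The order can be taken to be ranked iff the relation also satisfies rational monotony (Lehmann and Magidor, 1992), and the resulting system is AGM revision in other notation (Gärdenfors and Makinson, 1994). Adding opinionation, the conditional excluded middle of Stalnaker (1968), leaves one atom at each level.

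Propositions 1–3 use only Definition 5.

## Chapter 3. Orders and Forcing

### 3.1 From Orders to Methods

An infinite order need not have minimal elements, so we take a limit over its finite parts. Fix an ultrafilter on the finite subsets of $W$ that contains $\{X:w\in X\}$ for each $w\in W$. "Almost all $X$" refers to this ultrafilter. Given a strict partial order $<$ on $W$, define $\lambda_<$ by

$$E\Vdash P\quad\text{iff}\quad \min(E\cap X)\subseteq P\ \text{ for almost all } X.$$

This is a method, because $E\cap X\neq\varnothing$ for almost all $X$.

**Lemma 1.**

(a) *$\lambda_<$ obeys $\mathbf P$. It obeys $\mathbf{AGM}$ if every finite suborder is ranked, and it obeys $\mathbf S$ if $<$ is linear.*

(b) *Suppose that each $w$ has a state $N\in\mathcal O(w)$ with $w<v$ for all $v\in N\setminus\mathcal Q(w)$. Then $\lambda_<$ solves the problem.*

(c) *If $E_1\supseteq\dots\supseteq E_n$ and $E_i\Vdash B_i$ for each $i$, then there are $w_1\le\dots\le w_n$ with $w_i\in E_i\cap B_i$.*

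*Proof.* (a) Fix a postulate and an admissible assignment. Intersecting with $X$ commutes with the operations in terms, and gives an admissible assignment in $(X,<)$ for almost all $X$. An atomic formula is true of $\lambda_<$ iff it is true in almost all of these models. For $\Vdash$ this is the definition. For equations it holds because almost all $X$ contain any given witness to an inequality. Since we have an ultrafilter, the equivalence extends to truth-functional compounds.

(b) If $w\in F\subseteq N$ and $w\in X$, then $\min(F\cap X)\subseteq\mathcal Q(w)$. So $N$ is a lock for $w$.

(c) Choose $X$ meeting $E_n$ such that $\min(E_i\cap X)\subseteq B_i$ for all $i$. Pick $w_n\in\min(E_n\cap X)$. Working backwards, pick $w_i\in\min(E_i\cap X)$ with $w_i\le w_{i+1}$. □

### 3.2 Forcing a Model

**Definition 6.** A method *displays* the model $(X,<)$ iff there are pairwise disjoint information states $V_x$, for $x\in X$, with the following property. Write $V(S)=\bigcup_{x\in S}V_x$. Then for all nonempty $S\subseteq X$ and all $T\subseteq X$, the set $V(S)$ is an information state and

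$$V(S)\Vdash V(T)\quad\text{iff}\quad\min S\subseteq T.$$

The map $S\mapsto V(S)$ is injective and preserves $\varnothing$, $\cap$, $\cup$ and $\setminus$. Hence *a method that displays a model violates every postulate that the model violates.*

Our test problems come from curve fitting. The worlds are coefficient vectors in $\mathbb R^I$, with $I$ finite. The information states are the nonempty finite unions of open boxes with rational endpoints. The *support* of a world is the set of indices of its nonzero coordinates.

- In the *form problem*, the answers are $F_T=\{w:\operatorname{supp}w=T\}$, for $T\subseteq I$.
- In the *degree problem* $\mathrm{Deg}_d$, we have $I=\{0,\dots,d\}$. The answer $D_k$ consists of the worlds whose last nonzero coordinate has index $k$. The zero vector is placed in $D_0$.

Near $w$, all supports include $\operatorname{supp}w$. So by Lemma 1(b) both problems are solvable: order the worlds by strict inclusion of supports.

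**Lemma 2.** *Let $\lambda$ solve one of these problems. Let $A_1,\dots,A_n$ be answers, not necessarily distinct, such that each point of $A_i$ is an accumulation point of $A_{i+1}$. Then there are distinct worlds $w_i\in A_i$ such that, for all sufficiently small rational boxes $V_i\ni w_i$:*

(a) *the $V_i$ are pairwise disjoint, and the support of every point of $V_i$ includes $\operatorname{supp}w_i$;*

(b) *$V(S)\Vdash A_i$ whenever $i$ is the least element of $S\subseteq\{1,\dots,n\}$.*

*Proof.* Choose $w_1\in A_1$ and a lock $L_1$ for it. Suppose $w_i$ has been chosen in the open set $L_1\cap\dots\cap L_i$. Choose a new world $w_{i+1}\in A_{i+1}$ in that set, and a lock $L_{i+1}$ for it. Small enough boxes satisfy (a) and also $V_i\subseteq L_1\cap\dots\cap L_i$. If $i$ is least in $S$, then $w_i\in V(S)\subseteq L_i$, which gives (b). □

## Chapter 4. Convergence in the Limit

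### 4.1 Ordering the Worlds

Order the finite binary strings lexicographically, with each string preceding its proper extensions. The next lemma is, in substance, the main theorem of Baltag, Gierasimczuk and Smets (2016). We include a short proof.

**Lemma 3.** *In a solvable problem, each world $w$ can be assigned a finite binary string $c(w)$ so that:*

(a) *$c(w)=c(v)$ implies $\mathcal Q(w)=\mathcal Q(v)$;*

(b) *each $w$ has a state $N_w\in\mathcal O(w)$ with $c(w)\le c(v)$ for all $v\in N_w$.*

*Proof.* Fix a solution and enumerate $\mathcal O$ as $U_1,U_2,\dots$. Let $n(w)$ be the least index of a lock for $w$. Let $c(w)$ have length $n(w)$, with $i$th bit $1$ iff $w\in U_i$. If $c(w)=c(v)$, then $U_{n(w)}$ is a lock for both worlds, and (a) follows by consistency.

For each $i<n(w)$ with $w\in U_i$, the state $U_i$ is not a lock for $w$. So choose $F_i\in\mathcal O(w)$ with $F_i\subseteq U_i$ and $F_i\nVdash\mathcal Q(w)$. Let $N_w$ be the intersection of $U_{n(w)}$ with these $F_i$.

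Let $v\in N_w$. At any position where $c(w)$ and $c(v)$ differ, $c(w)$ has $0$ and $c(v)$ has $1$. So it remains to exclude that $c(v)$ is a proper prefix of $c(w)$. Suppose it is, and put $i=n(v)$. The last bit of $c(v)$ is $1$, so $w\in U_i$. Then $N_w$ contains both worlds and lies inside a lock for each, so $\mathcal Q(v)=\mathcal Q(w)$. Also $v\in F_i\subseteq U_i$, so $F_i\Vdash\mathcal Q(v)$. This contradicts the choice of $F_i$. □

### 4.2 Which Postulates Are Restrictive?

Genin (2015, Proposition 26) shows that cycles of opinion can be avoided once the question is suitably refined. We treat this standard together with plain convergence.

**Definition 7 (Cycles).** A *cycle* is a chain of states $E\supseteq F\supseteq G$ such that some $\mathcal Q$-proposition believed at $E$ has its complement believed at $F$, and yet every $\mathcal Q$-proposition believed at $E$ is believed at $G$. A method is *cycle free after refinement* iff it solves some question that refines $\mathcal Q$ and has no cycles relative to that question.

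**Proposition 1 (The logic of convergence).** *A set $\Gamma$ of postulates is nonrestrictive for convergence in the limit iff $\Gamma\subseteq\mathbf S$. The same holds for convergence that is cycle free after refinement.*

*Proof.* ⇐: Given a solvable problem, take $c$ from Lemma 3. Its fibers form a question $\mathcal Q'$ refining $\mathcal Q$. Order $W$ linearly so that $c(w)<c(v)$ implies $w<v$. By Lemma 1, $\lambda_<$ obeys $\mathbf S$ and solves $\mathcal Q'$, hence also $\mathcal Q$.

To avoid cycles, choose the ultrafilter so that it also contains, for each state $E$, the set of $X$ with $c(E\cap X)=c(E)\cap c(X)$. This is possible: any finite $X$ can be enlarged to meet finitely many of these conditions by adding worlds whose strings already occur in $c(X)$.

Now let $E\supseteq F\supseteq G$, and suppose that every $\mathcal Q'$-proposition believed at $E$ is believed at $G$. Let $B$ be the union of the $\mathcal Q'$-answers that meet $G$. The complement of $B$ is not believed at $G$, so it is not believed at $E$. By opinionation, $E\Vdash B$. So for almost all $X$, the least string of $c(E\cap X)$ lies in $c(G)\cap c(X)=c(G\cap X)$, and is therefore also the least string of $c(F\cap X)$. Hence the same $\mathcal Q'$-propositions are believed at $E$ and at $F$, and the chain is not a cycle.

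⇒: Suppose some member of $\Gamma$ fails in the linear model $1<\dots<n$. The problem $\mathrm{Deg}_n$ is solvable, so by the first half it has an acceptable solution under either standard. Let $\lambda$ be any solution, and apply Lemma 2 with $A_i=D_i$.

If $i$ is least in $S$, then $V(S)\Vdash D_i\cap V(S)$. For $j>i$, all points of $V_j$ have degree at least $j$. So $V(S)\Vdash V_i$. By consistency, $V(S)\Vdash V(T)$ iff $i\in T$. Thus $\lambda$ displays the model and violates $\Gamma$. □

If the question may not be refined, even Or can force a cycle.

**Example 1.** Take two disjoint three-world chains, with answers $A,B,C$ along the first and $C,B,A$ along the second. The information states are the nonempty unions of final segments. One cycle-free solution believes the first answer on each final segment of a single chain, and elsewhere believes only the evidence.

Any solution obeying Or believes $A\cup C$ at $W$. It cannot disbelieve both $A$ and $C$ there, so by symmetry suppose it does not disbelieve $C$. Along the first chain it goes on to believe $B$ and then $C$, which is a cycle.

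## Chapter 5. Minimizing Retractions

### 5.1 Efficient Methods

**Definition 8 (Efficiency).** A step from $E$ to $F\subseteq E$ is a *retraction* iff $\lambda(E)\not\subseteq\lambda(F)$. It is a *reversal* iff some proposition believed at $E$ has its complement believed at $F$. The *cost* of $\lambda$ at $E$ is the supremum of the numbers of retractions along finite descending chains of states contained in $E$. A solution is *efficient* iff at no state does another solution have lower cost.

Every reversal is a retraction. Genin's Definition 28 counts only retractions that bear on the question. Here, in the spirit of minimal change, the loss of any belief counts.

Define $W^0=W$ and

$$W^{k+1}=\{w\in W^k:\text{every }E\in\mathcal O(w)\text{ meets }W^k\setminus\mathcal Q(w)\}.$$

Put $r(w)=\sup\{k:w\in W^k\}$ and $r(E)=\sup_{w\in E}r(w)$. Both may be infinite. This is the usual Cantor–Bendixson analysis of mind changes.

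**Lemma 4.** *In a solvable problem:*

(a) *if $E$ meets $W^k$, every solution makes $k$ reversals along some chain of states contained in $E$;*

(b) *some solution obeys $\mathbf{AGM}$ and has cost at most $r(E)$ at every $E$.*

*Consequently, a solution is efficient iff its cost at each $E$ is $r(E)$.*

*Proof.* (a) Choose $w_0\in E\cap W^k$ and a lock $E_0\subseteq E$ for it. For $i<k$, choose $w_{i+1}\in E_i\cap W^{k-i-1}$ outside $\mathcal Q(w_i)$, and a lock $E_{i+1}\subseteq E_i$ for it. Each step from $E_i$ to $E_{i+1}$ is a reversal.

(b) Take $c$ from Lemma 3. Let $w<v$ iff either $r(w)>r(v)$, or $r(w)=r(v)=\infty$ and $c(w)<c(v)$. Every finite suborder is ranked, so $\lambda_<$ obeys $\mathbf{AGM}$.

We check the hypothesis of Lemma 1(b). If $r(w)=k<\infty$, some $N\in\mathcal O(w)$ misses $W^k\setminus\mathcal Q(w)$, so $r(v)<k$ for all $v\in N\setminus\mathcal Q(w)$. If $r(w)=\infty$, use $N_w$. Hence $\lambda_<$ is a solution.

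Finally, let $F\subseteq E$ with $r(F)=r(E)=k<\infty$. Almost all $X$ contain a point of $F$ of rank $k$, and for these $\min(F\cap X)\subseteq\min(E\cap X)$. So the step from $E$ to $F$ is not a retraction. Within a state of finite rank, every retraction therefore lowers the rank, and the bound follows. □

### 5.2 Which Postulates Are Restrictive?

Convergence alone can force a method to hold a belief. To obtain AGM we must also force it to withhold belief among equally plausible alternatives. The bound on retractions does that.

**Proposition 2 (The logic of efficient convergence).** *A set $\Gamma$ of postulates is nonrestrictive for efficiency iff $\Gamma\subseteq\mathbf{AGM}$.*

*Proof.* ⇐: This is Lemma 4.

⇒: Suppose some member of $\Gamma$ fails in a ranked model $X$. We may assume that its level function $\ell$ maps onto $\{0,\dots,d\}$. In $\mathrm{Deg}_d$ we have $W^k=D_0\cup\dots\cup D_{d-k}$ for $k\le d$, and $W^{d+1}=\varnothing$. So by Lemma 4 the problem has efficient solutions, and none of them makes $d+1$ reversals along any chain. Let $\lambda$ be an efficient solution. We show that it displays $X$.

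List $X$ in order of nondecreasing level. Each point of $D_k$ is an accumulation point of $D_{k'}$ whenever $k\le k'\le d$, so Lemma 2 applies with the answer $D_{\ell(x)}$ for $x$. It yields worlds $w_x$ and boxes $V_x$.

Let $S\subseteq X$ have least level $k$. Then $V(S)\Vdash D_k\cap V(S)$. The boxes of higher level miss $D_k$, so $V(S)\Vdash V(\min S)$. Hence $\min S\subseteq T$ implies $V(S)\Vdash V(T)$.

For the converse, suppose that $V(S)\Vdash V(T)$ although some $x\in\min S$ is not in $T$. Put $G_i=V(\{y:\ell(y)\ge i\})$ and consider the chain

$$G_0\supseteq\dots\supseteq G_{k-1}\supseteq V(S)\supseteq V_x.$$

- Since $G_i\Vdash D_i$ and $V(S)\Vdash D_k$, there are $k$ reversals on the way to $V(S)$.
- Since $V_x$ is disjoint from $V(T)$, the step from $V(S)$ to $V_x$ is another reversal.
- Since $w_x\in V_x\cap W^{d-k}$, Lemma 4(a) continues the chain with $d-k$ more.

That makes $d+1$ reversals, a contradiction. So $\lambda$ displays $X$ and violates $\Gamma$. □

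The second half of the proof uses only the overall bound of $d$ reversals. So the logic is still $\mathbf{AGM}$ if we count reversals instead of retractions, or if we minimize only the overall worst case instead of the worst case at each state.

**Corollary 1.** *For each standard in Propositions 1 and 2, postulates that are nonrestrictive singly are nonrestrictive jointly. Whether a postulate is restrictive is decidable.*

*Proof.* The first claim is immediate. For the second, suppose a postulate with $n$ variables fails in a ranked or linear model. Keep just one minimal element of each nonempty cell of the Venn diagram of the variables. This preserves the truth value of every atomic formula, and leaves a countermodel with at most $2^n$ elements. □

## Chapter 6. Reversal Optimality

### 6.1 Forcible Sequences

Genin's own standard of directness attends to which reversals occur, and not only to how many. We restate his Definitions 29, 39 and 40 for theories.

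**Definition 9 (Reversal optimality).** A method *runs through* a sequence $(B_1,\dots,B_n)$ of $\mathcal Q$-propositions iff there are states $E_1\supseteq\dots\supseteq E_n$ with $E_i\Vdash B_i$. The sequence is a *reversal sequence* iff consecutive terms are disjoint. It is *forcible* iff every solution runs through it. A solution is *reversal optimal* iff every reversal sequence that it runs through is forcible.

The next lemma shows that, in metrizable problems, System P is compatible with every standard defined by forbidding such sequences.

**Lemma 5.** *Let $\lambda$ solve a problem whose topology is metrizable. Then there is a solution that obeys $\mathbf P$ and runs only through sequences that $\lambda$ runs through.*

*Proof.* Fix a compatible metric $\rho$. For each $w$, choose a $\lambda$-lock $L_w$ and $\varepsilon(w)>0$ such that $L_w$ includes the open ball of radius $\varepsilon(w)$ about $w$. Define

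$$w<v\quad\text{iff}\quad\rho(w,v)+\varepsilon(v)<\varepsilon(w).$$

By the triangle inequality this is a strict partial order. It is the order on formal balls (Edalat and Heckmann, 1998), and the use of the radii follows the characterization of Baire class one functions by Lee, Tang and Zhao (2001). Note that $w\le v$ implies $v\in L_w$.

Suppose $\rho(w,v)<\varepsilon(w)/2$ and $\mathcal Q(v)\neq\mathcal Q(w)$. Then $v\in L_w$. If also $w\in L_v$, then $\lambda$ would believe both answers at $L_w\cap L_v$. So $w\notin L_v$, whence $\varepsilon(v)\le\rho(w,v)$ and $w<v$. By Lemma 1, $\lambda_<$ is a solution and obeys $\mathbf P$.

Suppose $\lambda_<$ runs through $(B_1,\dots,B_n)$ at $E_1\supseteq\dots\supseteq E_n$. Lemma 1(c) gives $w_1\le\dots\le w_n$ with $w_i\in E_i\cap B_i$. Put

$$H_i=E_i\cap L_{w_1}\cap\dots\cap L_{w_i}.$$

These states descend, and $w_i\in H_i\subseteq L_{w_i}$. So at $H_i$ the method $\lambda$ believes $\mathcal Q(w_i)$, and therefore $B_i$. □

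**Lemma 6.** *The form problem has a reversal optimal solution. Moreover, if $B$ is a union of answers $F_R$ with $R\not\subseteq T$, then $(B,F_T)$ is not forcible.*

*Proof.* Order the worlds by strict inclusion of supports. If the solution $\lambda_<$ runs through a reversal sequence $(B_1,\dots,B_n)$, then Lemma 1(c) gives supports $T_1\subsetneq\dots\subsetneq T_n$ with $F_{T_i}\subseteq B_i$. Apply Lemma 2 to these answers. Every solution runs through them at the states $V(\{i,\dots,n\})$, so the sequence is forcible.

For the second claim, extend the order by placing every world whose support is included in $T$ before every world whose support is not. This is still a strict partial order, and its method is still a solution. No world of $B$ lies at or before a world of $F_T$. By Lemma 1(c), this solution does not run through $(B,F_T)$. □

### 6.2 Which Postulates Are Restrictive?

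**Proposition 3 (The logic of reversal optimality).** *Over metrizable problems, $\Gamma\cup\{\mathrm{Or}\}$ is nonrestrictive for reversal optimality iff $\Gamma\subseteq\mathbf P$.*

*Proof.* ⇐: Apply Lemma 5 to a reversal optimal solution, noting that Or belongs to $\mathbf P$.

⇒: Suppose some member of $\Gamma$ fails in a model $(X,<)$. Let $<_1,\dots,<_m$ be the linear extensions of $<$. For nonempty $S\subseteq X$, the members of $\min S$ are exactly the elements that are least in $S$ under some $<_j$. (Given $x\in\min S$, take an extension that lists $\{y:y\le x\}$ first.) Representing a choice by several linear orders is an idea of Aizerman and Malishevski (1981). We force each order on its own block of coordinates.

Consider the form problem with $I=\{1,\dots,m\}\times X$. By Lemma 6 it has a reversal optimal solution. Let $\lambda$ be any such solution that obeys Or. We show that $\lambda$ displays $X$.

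Put $T_{j,x}=\{(j,y):y\le_j x\}$. For each $j$, apply Lemma 2 to the answers $F_{T_{j,x}}$, listed in the order $<_j$. This gives worlds $w_{j,x}$ and boxes $V_{j,x}$. The worlds all have different supports, so we may take all the boxes to be pairwise disjoint. Let $V_x=\bigcup_jV_{j,x}$.

Fix a nonempty $S\subseteq X$. Let $x_j$ be its $<_j$-least element, and let $A_j=F_{T_{j,x_j}}$. By Lemma 2(b), $A_j$ is believed at $\bigcup_{x\in S}V_{j,x}$. By Lemma 2(a), $A_j$ meets that state only within $V_{j,x_j}$. Applying Or over $j$, we get

$$V(S)\Vdash C,\qquad\text{where } C=\bigcup_j\,(A_j\cap V_{j,x_j})\subseteq V(\min S).$$

Hence $\min S\subseteq T$ implies $V(S)\Vdash V(T)$.

For the converse, suppose $V(S)\Vdash V(T)$ although $x_j\notin T$ for some $j$. Then $V(S)\Vdash C\cap V(T)$, and this proposition is included in $B=\bigcup_{i\neq j}A_i$. On the other hand, $V_{j,x_j}\subseteq V(S)$ and $V_{j,x_j}\Vdash A_j$. So $\lambda$ runs through the reversal sequence $(B,A_j)$.

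For $i\neq j$, the support $T_{i,x_i}$ is nonempty and disjoint from $T_{j,x_j}$. By Lemma 6 the sequence is not forcible, which contradicts optimality. So $\lambda$ displays $X$ and violates $\Gamma$. □

Rational monotony fails in the model $\{a,b,c\}$ whose only comparison is $a<b$: take $E=\{a,b,c\}$, $P=\{a,c\}$ and $F=\{b,c\}$. This is the configuration of Genin's Example 5. Proposition 3 turns his doubt about that postulate into a theorem. It also shows that no weaker substitute outside $\mathbf P$ does any better.

### 6.3 Are the Qualifications Needed?

**Example 2 (Or is needed).** Consider this postulate: if $E\Vdash P$ and $E\setminus P\neq\varnothing$, then $E\Vdash R$ or $E\Vdash E\setminus R$. It fails in the model just described, with $R=\{a\}$.

Yet it is nonrestrictive on its own. Given a reversal optimal solution, extend $\lambda(E)$ to an ultrafilter whenever it contains an answer, and otherwise believe only what $E$ entails. The new method is a solution and obeys the postulate. It believes no new $\mathcal Q$-proposition at any state, so it is reversal optimal.

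**Example 3 (Metrizability is needed).** Take answers $A_k$, $B$, $C_m$ and worlds $w_k\in A_k$, $v\in B$, $u_m\in C_m$, for $k,m\in\mathbb N$. For each pair $k\le m$, add a separate three-world chain with answers $A_k,B,C_m$. The information states are the nonempty finite unions of the final segments of these chains and of the sets

$$\{u_m\},\qquad N_j=\{v\}\cup\{u_m:m\ge j\},\qquad M_k=\{w_k\}\cup N_k.$$

Let $\lambda$ believe $A_k$ at $M_k$, believe $B$ at the states $F$ with $v\in F\subseteq N_0$, and believe the first answer on each final segment of an added chain. Beyond that, it believes only the evidence. This is a solution. Each reversal sequence that it runs through is entailed, term by term, by a subsequence of some $(A_k,B,C_m)$ with $k\le m$. The added chains make these forcible, so $\lambda$ is reversal optimal.

Now take any solution obeying $\mathbf P$. It has $N_j\Vdash\{v\}$ for some $j$, and $M_{j+1}\Vdash\{w_{j+1}\}$. Put $E=M_{j+1}\cup N_j$. By Or, $E\Vdash\{w_{j+1},v\}$, so $E\Vdash M_{j+1}$. Conditionalization then gives $E\Vdash\{w_{j+1}\}$. Since $\{u_j\}\subseteq E$, the solution runs through $(A_{j+1},C_j)$. The solution $\lambda$ does not, so that sequence is not forcible.

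## Chapter 7. Rationality: Permitted or Required?

The theorems do not say that every efficient method obeys AGM. They say that efficiency always permits AGM, and that no further prohibition can be added. For each finite ranked model there is a problem in which every efficient method behaves exactly as that model does. In Genin's terms, behavior is excusable when it can be forced. By that measure, the finite patterns of belief change excused by efficiency are just the AGM patterns.

The theorems also explain a long-standing disagreement. An inquirer who cares only about eventual success may be fully opinionated. One who counts retractions must sometimes admit ties, and arrives at AGM. One who reasons by cases and refuses every unforced reversal must sometimes admit incomparabilities, and arrives at System P. (Lin and Kelly (2012) reach System P by a different route, from agreement with Bayesian conditioning.) The choice among these logics is a choice among conceptions of direct convergence.

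Our postulates govern theory change without mentioning the question or the topology. Norms of theory choice, such as Ockham's razor, mention both, and for that richer language there is no strongest nonrestrictive theory. Consider the norm "do not believe a verifiable answer until it is verified." It is nonrestrictive for convergence, since any solution can be made to suspend judgment in just those cases. So is opinionation. But the two conflict in a problem with two worlds, each a verifiable answer.

We leave open the classification of such mixed norms, and of the postulates compatible with avoiding cycles on a fixed question.

## Bibliography

M. Aizerman and A. Malishevski. General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control*, 26, 1981.

C. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 1985.

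E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge. Who is afraid of minimal revision? arXiv:2511.22386, 2025.

A. Baltag, N. Gierasimczuk and S. Smets. On the solvability of inductive problems: a study in epistemic topology. arXiv:1606.07518, 2016.

A. Edalat and R. Heckmann. A computational model for metric spaces. *Theoretical Computer Science*, 193, 1998.

P. Gärdenfors and D. Makinson. Nonmonotonic inference based on expectations. *Artificial Intelligence*, 65, 1994.

K. Genin. *Theory Choice, Theory Change, and Inductive Truth-Conduciveness*. Thesis, 2015.

K. Genin and K. Kelly. Theory choice, theory change, and inductive truth-conduciveness. *Studia Logica*, 107, 2019.

K. Kelly. *The Logic of Reliable Inquiry*. Oxford University Press, 1996.

K. Kelly, O. Schulte and V. Hendricks. Reliable belief revision. In *Logic and Scientific Methods*. Kluwer, 1997.

T. Kötzing and R. Palenta. A map of update constraints in inductive inference. arXiv:1404.7527, 2014.

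S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44, 1990.

P.-Y. Lee, W.-K. Tang and D. Zhao. An equivalent definition of functions of the first Baire class. *Proceedings of the American Mathematical Society*, 129, 2001.

D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence*, 55, 1992.

H. Lin and K. Kelly. Propositional reasoning that tracks probabilistic reasoning. *Journal of Philosophical Logic*, 41, 2012.

W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation*, 204, 2006.

E. Martin and D. Osherson. Scientific discovery based on belief revision. *Journal of Symbolic Logic*, 62, 1997.

D. Osherson, M. Stob and S. Weinstein. *Systems That Learn*. MIT Press, 1986.

R. Stalnaker. A theory of conditionals. In *Studies in Logical Theory*. Blackwell, 1968.
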